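# Asymptotic normality of the high risk point for functional data: a proof by sign changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rabhi, Keddani and Hammou state that, for independent data with a functional covariate, the maximizer of a kernel estimate of the conditional hazard function is asymptotically normal. As printed, the statement is false: it lacks a bias condition, and its variance is misprinted. We work under their hypotheses, with bounded conditional densities and with their assumption that the estimated derivative has a single zero. We prove that the corrected statement holds if and only if the bias is negligible. The proof uses one pointwise central limit theorem and the intermediate value theorem. A second short argument removes the single-zero assumption, under explicit smoothness and bandwidth conditions.

## 1 Introduction

In functional data analysis, a real response $X$ is observed together with a covariate $Z$ that lives in an infinite-dimensional space, typically a space of curves. Kernel methods for this setting are presented in Ferraty and Vieu (2006). The constants in their limiting variances were computed by Ferraty, Mas and Vieu (2007).

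### Hazard and conditional hazard

When $X$ is a lifetime, its conditional hazard function measures the instantaneous risk of failure, and the maximizer $\theta$ of this function is the time of highest risk. Kernel hazard estimation goes back to Watson and Leadbetter (1964), and was carried over to functional covariates by Ferraty, Rabhi and Vieu (2008). Quintela-del-Río (2006) studied the maximum of an unconditional hazard, and Ezzahrioui and Ould-Saïd (2008) the conditional mode for functional data.

Our subject is the paper of Rabhi, Keddani and Hammou (2015), cited below as RKH. Its main result, Theorem 4, is the asymptotic normality of the kernel estimate $\widehat\theta$. It rests on Theorem 3, the asymptotic normality of the estimated derivative at $\theta$. We prove corrected forms of both. The almost complete convergence results of RKH are neither used nor reproved.

The usual route to such a theorem is that of Parzen (1962); see Yamasaki and Tanaka (2023) for a recent version. One proves that $\widehat\theta$ is consistent, that the estimated second derivative converges uniformly, and that the estimated first derivative is asymptotically normal. A Taylor expansion then joins the three facts. Eddy (1980) uses weak convergence of a rescaled process instead. RKH expand the true derivative, which calls for a limit theorem at the random point $\widehat\theta$, whereas their Theorem 3 concerns the fixed point $\theta$.

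We need none of these uniform arguments. Hypothesis (H10) of RKH says that $\widehat\theta$ is the only zero of the estimated derivative. So the signs of this derivative at two *deterministic* points locate $\widehat\theta$, and a pointwise limit theorem gives the probabilities of those signs. Moreover, the random denominator of the kernel estimates cancels in the hazard, so no covariances have to be computed.

The sign device is classical. Huber (1964) used it for monotone estimating equations, and Lemma 5.10 of van der Vaart (1998) uses it to prove consistency of a unique zero. We are not aware of an earlier application to this estimate.

The printed theorem cannot be proved without a change, as Example 1 shows. The condition that we add is necessary as well as sufficient, so no valid case is lost. Since (H10) is a strong assumption, we also treat the case where it is dropped, under additional smoothness and bandwidth conditions. The process arguments are then replaced by the expectation of one weighted integral.

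Section 2 gives the estimates and the hypotheses. Section 3 rewrites the estimate and introduces the bias condition. Section 4 contains the theorems and the example, and Section 5 proves the lemmas.

## 2 Nonparametric estimation with functional data

Let $(Z_i,X_i)$, $1\le i\le n$, be independent copies of $(Z,X)$, where $X$ is real and $Z$ takes values in a semi-metric space $(\mathcal F,d)$. Given $Z=y$, let $X$ have distribution function $F^y$, density $f^y$ and survival function $G^y=1-F^y$. Fix $z\in\mathcal F$, a neighbourhood $\mathcal N_z$ of $z$, and a compact set $\mathcal S\subset\mathbb R^+$. The conditional hazard, written $h^Z$ in RKH, is $\lambda=f^z/G^z$. Its maximizer on $\mathcal S$ is $\theta$.

### The functional kernel estimates

Take kernels $K$ and $H'$ and bandwidths $h_K$ and $h=h_H$. With $K_i=K(d(z,Z_i)/h_K)$, put

$$
\widehat F(x)=\frac{\sum_i K_i\,H\big((x-X_i)/h\big)}{\sum_i K_i},
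\qquad
\widehat\lambda=\frac{\widehat F'}{1-\widehat F}.
$$

Let $\widehat\theta$ be a measurable maximizer of $\widehat\lambda$ on $\mathcal S$. Estimates are given arbitrary values when they are undefined. We write

$$
\phi=\mathbb P\{d(z,Z)\le h_K\},\qquad s=(nh^3\phi)^{-1/2}.
$$

The letter $C$ denotes constants, and inequalities are meant for large $n$. Our hypotheses are the following.

**(A1)** $h_K\to0$, $h\to0$ and $nh^3\phi\to\infty$.

**(A2)** $K$ is nonnegative, bounded and zero outside $[0,1]$, and $\mathbb EK_1^l/\phi\to a_l\in(0,\infty)$ for $l=1,2$.

**(A3)** $H(x)=\int_{-\infty}^xH'$ is of class $\mathcal C^2$. The functions $H'$ and $H''$ are bounded, $H'\in L^1$, $\int H'=1$ and $H''\in L^2$.

**(A4)** $f^y(x)$ is bounded on $\mathcal N_z\times\mathbb R$. Both $f^y(x)$ and $F^y(x)$ are continuous in $(y,x)$ at $(z,\theta)$.

**(A5)** $\theta$ is interior to $\mathcal S$, $F^z(\theta)<1$, $\lambda$ is $\mathcal C^2$ near $\theta$, $\lambda'(\theta)=0$ and $\kappa:=-\lambda''(\theta)>0$.

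**(U)** $\mathbb P(\Omega_n)\to1$, where $\Omega_n$ is the event that $\widehat\lambda$ is defined on $\mathcal S$ and $\widehat\theta$ is the only zero of $\widehat\lambda'$ in $\mathcal S$.

**Remark 1.** These are the hypotheses of RKH or consequences of them, with the readings stated here.

- (A1) follows from their (H1) and (H9).
- (A2) follows from (H7), (H8) and the identity
$$\mathbb EK_1^l=K^l(1)\phi-\int_0^1(K^l)'(t)\,\mathbb P\{d(z,Z)\le th_K\}\,dt,$$
as in Ferraty, Mas and Vieu (2007). Balls are taken closed. We need $a_1>0$, without which the variance in RKH is undefined. Then $a_2\ge a_1^2$ by the Cauchy–Schwarz inequality.
- (A3) follows from (H6a), (H6b), (H6d) and the normalization of the kernel.
- The continuity in (A4) follows from (H2) and (H3). The bound follows from (H3) read on the whole line, which is how RKH use their Hölder condition in their display (32). If $H'$ has compact support, Theorems 1 and 2 use the bound only near $(z,\theta)$, where it is automatic.
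- (A5) consists of (H5) and the standing assumptions of their Section 3.
- (U) is (H10), required only with probability tending to one. It cannot be required surely, since all the $K_i$ vanish with probability at least $(1-\phi)^n$.

## 3 Nonparametric estimate of the maximum and its bias

Consider the following average of independent terms, its mean and its fluctuation:

$$
G_n(x)=\frac1{n\,\mathbb EK_1}\sum_{i=1}^nK_i\Big\{1-H\Big(\frac{x-X_i}{h}\Big)\Big\},
\qquad \overline G_n=\mathbb EG_n,\qquad W_n=G_n-\overline G_n .
$$

By (A3), we may differentiate twice under the expectation. The factor $\sum_iK_i$ cancels in $\widehat\lambda$, so that

$$
\widehat\lambda=-\frac{G_n'}{G_n},\qquad
\widehat\lambda'=\widehat\lambda^{\,2}-\frac{G_n''}{G_n}. \tag{1}
$$

Define the smoothed hazard $\overline\lambda_n=-\overline G_n'/\overline G_n$. It is deterministic and satisfies the analogue of (1). The condition missing from RKH is

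**(B)** $\quad(\overline\lambda_n'-\lambda')(\theta+sv)=o(s)$ for every $v\in\mathbb R$.

It follows from the usual undersmoothing. To state this, call a function $p$-Hölder if it is bounded and has $\lceil p\rceil-1$ bounded derivatives, the last of which is Hölder with exponent $p-\lceil p\rceil+1$.

**(A6)** There are $\nu,p>0$ such that, for $j=0,1,2$, the function $(F^z)^{(j)}$ is $p$-Hölder on $\mathbb R$ and

$$\sup_x|(F^y)^{(j)}(x)-(F^z)^{(j)}(x)|\le C\,d(y,z)^\nu\qquad(y\in\mathcal N_z).$$

Moreover $\int|t|^p|H'(t)|\,dt<\infty$, and $\int t^kH'(t)\,dt=0$ for all integers $1\le k<p$.

**Lemma 1.** *Under (A1)–(A6), for $j=0,1,2$,*

$$\sup_x|\overline G_n^{(j)}(x)-(G^z)^{(j)}(x)|=O(h_K^\nu+h^p).$$

*In particular, (B) holds if*

$$
nh^3\phi\,\big(h_K^{2\nu}+h^{2p}\big)\to0. \tag{2}
$$

The proof is in Section 5. Theorems 1 and 2 do not depend on this lemma.

## 4 Asymptotic normality

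Let $\Phi$ be the standard normal distribution function, and put

$$
\sigma^2=\frac{a_2\,\lambda(\theta)}{a_1^2\,\big(1-F^z(\theta)\big)}\int H''(t)^2\,dt .
$$

This is the variance in Theorem 3 of RKH. It is positive, because $\theta$ is a strict local maximum of the nonnegative function $\lambda$.

**Theorem 1.** *Assume (A1)–(A5). For every deterministic sequence $x_n\to\theta$,*

$$
s^{-1}\big(\widehat\lambda'(x_n)-\overline\lambda_n'(x_n)\big)\xrightarrow{\mathcal D}N(0,\sigma^2).
$$

*In particular, $s^{-1}(\widehat\lambda'(\theta)-\lambda'(\theta))\xrightarrow{\mathcal D}N(0,\sigma^2)$ if and only if $\overline\lambda_n'(\theta)=o(s)$.*

**Proof.** We use the following lemma, proved in Section 5.

**Lemma 2.** *Assume (A1)–(A5) and let $x_n\to\theta$.*

*(i) $\mathbb EW_n(x)^2\le Cs^2h^3$ and $\mathbb EW_n'(x)^2\le Cs^2h^2$, uniformly in $x$.*

*(ii) $\overline G_n(x_n)\to G^z(\theta)$, $\ \overline G_n'(x_n)\to-f^z(\theta)$ and $h^{3/2}\,\overline G_n''(x_n)\to0$.*

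*(iii) $s^{-1}W_n''(x_n)\xrightarrow{\mathcal D}N\big(0,\sigma^2G^z(\theta)^2\big)$.*

By (1), with every function evaluated at $x_n$,

$$
\widehat\lambda'-\overline\lambda_n'
=-\frac{W_n''}{G_n}+\frac{\overline G_n''\,W_n}{G_n\overline G_n}
+\big(\widehat\lambda^{\,2}-\overline\lambda_n^{\,2}\big).
$$

By (i) and (ii), $G_n(x_n)\to G^z(\theta)>0$ in probability, the second term is $o(h^{-3/2})\,O_P(sh^{3/2})=o_P(s)$, and the third term is $O_P(sh)$. Now apply (iii) and Slutsky's lemma. $\square$

The next result is the corrected main theorem of RKH.

**Theorem 2.** *Assume (A1)–(A5) and (U). Then*

$$
(nh^3\phi)^{1/2}\,(\widehat\theta-\theta)\xrightarrow{\mathcal D}N\Big(0,\frac{\sigma^2}{\lambda''(\theta)^2}\Big) \tag{3}
$$

*if and only if (B) holds.*

**Proof.** Put $T_n=(\widehat\theta-\theta)/s$ and $\Psi(v)=\Phi(\kappa v/\sigma)$. Convergence to a continuous distribution function is uniform, so Theorem 1 gives, for each $v$,

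$$
\mathbb P\{\widehat\lambda'(\theta+sv)\le0\}
=\Phi\Big(-\frac{\overline\lambda_n'(\theta+sv)}{\sigma s}\Big)+o(1). \tag{4}
$$

The same holds with strict inequality. Since $\lambda'(\theta+sv)/s\to-\kappa v$, condition (B) says exactly that (4) tends to $\Psi(v)$ for every $v$.

Suppose that (B) holds, and let $u<v$. For large $n$, the interval $[\theta+su,\theta+sv]$ lies in $\mathcal S$. On $\Omega_n$, if $\widehat\lambda'$ is positive at the left end and negative at the right end, then it vanishes in between, and this zero must be $\widehat\theta$. Hence

$$
\mathbb P\{u<T_n<v\}\ \ge\ \mathbb P\{\widehat\lambda'(\theta+sv)<0\}-\mathbb P\{\widehat\lambda'(\theta+su)\le0\}-\mathbb P(\Omega_n^c)
\ \longrightarrow\ \Psi(v)-\Psi(u).
$$

Letting $u\to-\infty$ gives $\liminf\mathbb P\{T_n<v\}\ge\Psi(v)$. Letting $v\to\infty$ gives $\liminf\mathbb P\{T_n>u\}\ge1-\Psi(u)$. Together these prove (3).

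Conversely, suppose that (3) holds, and let $I\subset\mathcal S$ be a compact interval centred at $\theta$. Then $\Omega_n\cap\{\widehat\theta\in I\}$ has probability tending to one. On this event, $\widehat\theta$ is both a maximizer and the only critical point of $\widehat\lambda$ in $I$. So on $I$ the derivative is positive to the left of $\widehat\theta$ and negative to its right. Therefore

$$
\mathbb P\{T_n\le v\}=\mathbb P\{\widehat\lambda'(\theta+sv)\le0\}+o(1). \tag{5}
$$

Thus (4) tends to $\Psi(v)$ for every $v$, which is (B). $\square$

**Remark 2.** The last line of Theorem 4 of RKH replaces $\sigma^2$ by $\lambda(\theta)(1-F^z(\theta))\int H''^2$. This disagrees with their own Theorem 3. It is strictly smaller than $\sigma^2$, since $a_2\ge a_1^2$ and $F^z(\theta)>0$.

The main proof is complete, apart from Lemma 2. We now remove (U).

**Theorem 3.** *Assume (A1)–(A6), (2) and $nh^5\phi\to\infty$. Suppose that $F^z<1$ on $\mathcal S$ and that $\theta$ is the only maximizer of $\lambda$ on $\mathcal S$. Then (3) holds for every measurable choice of the maximizer $\widehat\theta$.*

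The two bandwidth conditions together require $p>1$.

**Proof.** Put $D_n(u)=W_n''(\theta+u)-W_n''(\theta)$. We use the following lemma, proved in Section 5.

**Lemma 3.** *Assume (A1)–(A5).*

*(i) $\sup_{\mathcal S}(|W_n|+|W_n'|)=O_P(sh^{1/2})$. If $j\ge1$ and $H',\dots,H^{(j+1)}$ are continuous, bounded and square integrable, then $\sup_{\mathcal S}|W_n^{(j)}|=O_P(sh^{3/2-j})$.*

*(ii) If $nh^5\phi\to\infty$, then*

$$\rho_n:=\int_{\mathbb R}\frac{|D_n(t)|}{(s+|t|)^2}\,dt\to0\quad\text{in probability}.$$

By (1), (2), Lemma 1 and Lemma 3(i), uniformly on $\mathcal S$,

$$
G_n=G^z+o_P(s),\qquad \widehat\lambda=\lambda+o_P(s),\qquad
\widehat\lambda'=\lambda'-W_n''/G_n+o_P(s).
$$

The second relation and the uniqueness of $\theta$ give $\widehat u:=\widehat\theta-\theta\to0$ in probability.

Put $\xi=-W_n''(\theta)/G^z(\theta)$. Then $\xi/s\xrightarrow{\mathcal D}N(0,\sigma^2)$ by Lemma 2(iii). Let $I\subset\mathcal S$ be a compact interval centred at $\theta$. Uniformly for $\theta+t\in I$, we have $1/G_n(\theta+t)=1/G^z(\theta)+O(|t|)+o_P(s)$, and therefore

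$$
|\widehat\lambda'(\theta+t)-\lambda'(\theta+t)-\xi|\le O_P(1)\,|D_n(t)|+o_P(1)\,(s+|t|).
$$

Integrate from $0$ to $u$. The integral of $|D_n|$ over this range is at most $\rho_n(s+|u|)^2$. Expanding $\lambda$ at $\theta$, we obtain, for any random $u=o_P(1)$,

$$
\widehat\lambda(\theta+u)-\widehat\lambda(\theta)=\xi u-\tfrac12\kappa u^2+o_P(1)\,(s+|u|)^2 .
$$

We finish with the standard comparison for nearly quadratic criteria (see Sherman, 1993). Apply the expansion to $\widehat u$ and to $u^*=\xi/\kappa=O_P(s)$. With probability tending to one,

$$
0\le\widehat\lambda(\theta+\widehat u)-\widehat\lambda(\theta+u^*)
=-\tfrac12\kappa(\widehat u-u^*)^2+o_P(1)\big\{s^2+(\widehat u-u^*)^2\big\}.
$$

Hence $\widehat u=\xi/\kappa+o_P(s)$, which gives (3). $\square$

**Example 1.** Let $Z$ be uniform on $[-1,1]$ and independent of $X$. Take $z=0$ and $\mathcal S=[\frac12,\frac32]$. Let $X$ have a smooth nonnegative hazard $\lambda$ that equals $0$ on $(-\infty,0]$, equals $2-(x-1)^2$ near $\mathcal S$, and equals $1$ on $[2,\infty)$. Then $\theta=1$.

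Take $K(u)=2-u$ on $[0,1]$. Let $H'$ be a smooth, even, compactly supported probability density, with second moment $\mu_2$. Choose $h_K=n^{-1/2}$ and $h=m^{-c}$, where $m=n\phi=n^{1/2}$ and $0<c<1/3$. Hypotheses (H1)–(H9) of RKH hold, and so do (A1)–(A6), with $p=\nu=2$.

Here $\overline G_n(x)=\int H'(t)G^z(x-ht)\,dt$. Hence $\overline G_n=G^z+\frac12\mu_2h^2(G^z)''+O(h^4)$, and the expansion may be differentiated any number of times. Since $(G^z)''/G^z=\lambda^2-\lambda'$, we get on $\mathcal S$

$$
\overline\lambda_n'=\lambda'-\tfrac12\mu_2h^2(\lambda^2-\lambda')''+O(h^4).
$$

It follows that

$$
s^{-1}(\overline\lambda_n'-\lambda')(\theta+sv)\sim4\mu_2\,m^{(1-7c)/2},
$$

so (B) holds exactly when $c>1/7$.

If $c<1/6$, then $sh^{-3/2}\to0$, and Lemma 3(i) with $j\le3$ gives $\widehat\lambda\to\lambda$ in $\mathcal C^2(\mathcal S)$, in probability. With probability tending to one, $\widehat\lambda$ is then strictly concave on $\mathcal S$ with an interior maximum. So (U) holds. Three ranges of $c$ are of interest.

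- If $1/7<c<1/6$, all the hypotheses of Theorems 2 and 3 hold, together with (B).
- If $c<1/7$, then (5) holds with $I=\mathcal S$, and (4) shows that $(\widehat\theta-\theta)/s\to+\infty$ in probability. Likewise $\widehat\lambda'(\theta)/s\to+\infty$ in probability. Theorems 3 and 4 of RKH therefore fail as printed.
- If $1/4<c<1/3$, then
$$(\widehat\theta-\theta)^2\le2\sup_{\mathcal S}|\widehat\lambda-\lambda|=O_P(sh^{1/2}+h^2)=o_P(s^2).$$
So (3) fails although (2) holds. One cannot drop both (U) and the condition $nh^5\phi\to\infty$.

## 5 Proofs of technical lemmas

Conditioning on $Z_1$ and using Fubini's theorem gives

$$
\overline G_n(x)=\int H'(t)\,\frac{\mathbb E\big[K_1G^{Z_1}(x-ht)\big]}{\mathbb EK_1}\,dt . \tag{6}
$$

Throughout, recall that $K_1=0$ unless $d(z,Z_1)\le h_K$.

**Proof of Lemma 1.** By (A6), we may differentiate (6) $j$ times under the integral and the expectation. Replacing $(G^{Z_1})^{(j)}$ by $(G^z)^{(j)}$ costs at most $Ch_K^\nu\int|H'|$. Taylor's formula and the moment conditions give

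$$
\Big|\int H'(t)\,(G^z)^{(j)}(x-ht)\,dt-(G^z)^{(j)}(x)\Big|\le Ch^p\int|t|^p|H'(t)|\,dt .
$$

This proves the bound. Near $\theta$, the function $G^z$ is bounded away from zero. The analogues of (1) then give $\overline\lambda_n'-\lambda'=O(h_K^\nu+h^p)$ there, which is $o(s)$ under (2). $\square$

**Proof of Lemma 2.** We use the kernel approximation argument of Parzen (1962). For $l=1,2$, put $g_l(x)=\mathbb E[K_1^lf^{Z_1}(x)]/\mathbb EK_1^l$. By (A4), $g_l\le C$, and $g_l(y_n)\to f^z(\theta)$ whenever $y_n\to\theta$. For a bounded integrable function $\psi$, a change of variable gives

$$
\frac{\mathbb E\big[K_1^l\,\psi((x-X_1)/h)\big]}{h\,\mathbb EK_1^l}=\int\psi(t)\,g_l(x-ht)\,dt . \tag{7}
$$

This is at most $C\int|\psi|$ in absolute value. At $x=x_n$, it tends to $f^z(\theta)\int\psi$ by dominated convergence.

By (A2), $\mathbb EK_1^2/\{n(\mathbb EK_1)^2\}\sim a_2a_1^{-2}s^2h^3$. So, for bounded $\psi\in L^2$, (7) applied to $\psi^2$ gives

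$$
\operatorname{Var}\Big\{\frac1{n\,\mathbb EK_1}\sum_iK_i\,\psi\Big(\frac{x-X_i}h\Big)\Big\}\le Cs^2h^4\int\psi^2 . \tag{8}
$$

(i) The first bound holds because $H$ is bounded. The second is (8) with $\psi=H'/h$.

(ii) The first limit follows from (6), (A4) and dominated convergence. The second is (7) with $\psi=H'$. For the third, split $H''$ at $|t|=h^{-1/4}$. Apply (7) to the inner part. For the outer part, apply the Cauchy–Schwarz inequality with the weight $K_1/\mathbb EK_1$, and then (7). This gives

$$
h^{3/2}\,|\overline G_n''(x_n)|\le Ch^{1/4}+C\Big(\int_{|t|>h^{-1/4}}H''(t)^2\,dt\Big)^{1/2}\longrightarrow0 .
$$

(iii) We have $s^{-1}W_n''(x_n)=\sum_i(\eta_i-\mathbb E\eta_i)$, where the variables

$$
\eta_i=-\frac{K_i\,H''((x_n-X_i)/h)}{s\,n\,h^2\,\mathbb EK_1}
$$

are independent and identically distributed. By (7) with $\psi=H''^2$, and by (ii),

$$
n\,\mathbb E\eta_1^2\to\frac{a_2}{a_1^2}f^z(\theta)\int H''^2=\sigma^2G^z(\theta)^2,
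\qquad
n(\mathbb E\eta_1)^2=\phi\,h^3\,\overline G_n''(x_n)^2\to0 .
$$

Finally $|\eta_i|\le C/(snh^2\phi)=Csh\to0$, so Lindeberg's condition holds. $\square$

**Proof of Lemma 3.** (i) Let $J$ be a compact interval containing $\mathcal S$. The fundamental theorem of calculus gives

$$
\sup_J\,(W_n^{(j)})^2\le W_n^{(j)}(\theta)^2+2\int_J\big|W_n^{(j)}W_n^{(j+1)}\big| .
$$

By (8), $\mathbb EW_n^{(k)}(x)^2\le Cs^2h^{4-2k}$ for $k=j,j+1$. By the Cauchy–Schwarz inequality, the right side therefore has expectation $O(s^2h^{3-2j})$. The case $j=1$ needs only (A3). The bound for $W_n$ follows from $\sup_J|W_n|\le|W_n(\theta)|+|J|\sup_J|W_n'|$ and Lemma 2(i).

(ii) Put $\omega(v)=\|H''(\cdot+v)-H''\|_{L^2}$. This function is bounded, and it tends to $0$ as $v\to0$ because translation is continuous in $L^2$. By (8) with $\psi=h^{-2}\{H''(\cdot+t/h)-H''\}$, we have $\mathbb E|D_n(t)|\le Cs\,\omega(t/h)$. The substitution $t=sv$ gives

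$$
\mathbb E\rho_n\le C\int_{\mathbb R}\frac{\omega(vs/h)}{(1+|v|)^2}\,dv .
$$

Since $s/h=(nh^5\phi)^{-1/2}\to0$, this tends to zero by dominated convergence. $\square$
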